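# One-vs-Rest versus Random Guessing for Linearly Separable Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A *one-vs-rest* method learns a linear score for each of $k$ classes, using only the information of which examples belong to that class, and predicts the class with the highest score. Long and Servedio showed that several loss functions of this kind fail on linearly separable data. We ask how well the best one-vs-rest method can do when each class is given the exact distribution of its binary problem, unlimited computation, and randomness shared with the other classes.

We show that the best accuracy that can be guaranteed on linearly separable sources is $(2+o(1))/k$, twice that of random guessing. The upper bound holds even if the learned scores are passed to an optimal linear second stage that sees all of the labels. We also show that no decoupled loss function, convex or not, is realizable consistent for linear scoring functions when $k\ge3$. In contrast, a suitable one-vs-rest method perfectly classifies the rank-two sources of Long and Servedio's experiments.

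## 1. Introduction

A linear multiclass classifier assigns $x$ to the class $z\in\{1,\dots,k\}$ whose score $h_z(x)=v_z\cdot x$ is largest. The scores are often trained separately, one class against the rest. This is easy to parallelize, and it has been defended on empirical grounds (Rifkin & Klautau, 2004). It is what happens when one minimizes a loss of the form

$$-h_y(x)+\sum_{z=1}^k\varphi(h_z(x)),\tag{1}$$

such as the logistic loss, $\varphi(t)=\ln(1+e^t)$, or the quadratic loss, $\varphi(t)=t^2/2$ (Zhang, 2004).

Long & Servedio (2013) proved that a family of smooth, strictly convex losses of the form (1) fail on a linearly separable source with eight classes. For the two losses just named, the error is at least $1/5$. The loss of Crammer & Singer (2001) succeeds on every separable source, and Long and Servedio attribute the difference to its making the scores compete.

Is competition necessary, or would a better way of fitting each class on its own suffice? Their source does not decide this. Each of its classes is a single unit vector, so it is classified perfectly if each class takes that vector as its weight vector.

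**A small example.** Let $e_0,\dots,e_3$ be the unit vectors on the four half-axes of the plane, in counterclockwise order starting from $e_0=(1,0)$, with indices modulo 4. Put equal mass on the eight points $e_j$ and $3e_j$. In the *pinwheel* labeling, $e_j$ has class $j$ and $3e_j$ has class $j+1$. Let $P_i$ be the pinwheel with the two labels on half-axis $i$ exchanged.

Each $P_i$ is classified perfectly by affine scores. Choose $1/4\ge c_{i+1}>c_{i+2}>c_{i+3}>c_i\ge0$, and set $h_z(0)=c_z$ and $h_z(2e_{z-1})=h_z(2e_z)=1$. At the two points on half-axis $j$ only $h_j$ and $h_{j+1}$ are positive, and $h_j(te_j)-h_{j+1}(te_j)=(c_j-c_{j+1})(1-t/2)$.

Now let each class choose an affine score by any deterministic rule, and let $g_z$ be the choice of class $z$ on the pinwheel. Classes $j$ and $j+1$ cannot tell $P_{j+2}$ from the pinwheel. If $P_{j+2}$ is classified perfectly, then $g_j-g_{j+1}$ is positive at $e_j$ and negative at $3e_j$, so it is positive at the origin. This cannot hold for all four $j$. (Such cycles are the classical obstruction to regularity of a polyhedral subdivision; see Edelsbrunner, 1990.)

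**Discussion of the example.** The obstacle here is coordination. Perfect scores exist for every $P_i$, but a class does not know enough to pick its own. This differs from the known limitation that a class need not be separable from the rest by one hyperplane (Daniely et al., 2012; Beygelzimer et al., 2019). That limitation restricts methods that threshold their scores, and does not by itself restrict methods that compare them.

Later work on $H$-consistency has analyzed particular families of losses (Awasthi et al., 2022). It has also repaired one-vs-rest losses by using piecewise linear scores with parameters shared among the classes (Zhang & Agarwal, 2020). We know of no earlier bound that applies to every way of learning linear scores separately.

**Our results.** We determine the cost of this lack of coordination, including the leading constant. Let $a_k$ be the best expected accuracy that a one-vs-rest method can guarantee on all linearly separable sources with $k$ classes. We prove that

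$$\frac2k\;\le\;a_k\;\le\;\frac{2+o(1)}k .$$

The left inequality is Theorem 5. The right inequality, Theorem 6, is our main technical result, and it holds in a stronger form: the *span* of the $k$ learned weight vectors contains no better classifier. So the failure cannot be repaired by Platt scaling (Platt, 1999) or by stacking (Wolpert, 1992) with a linear combiner. Minimizing the Crammer–Singer loss on the same sources gives accuracy 1.

We also show that $a_k<1$ for every $k\ge3$ (Theorem 7). Finally, we consider the uniform distribution on the sphere, which Long and Servedio used in their experiments. There, one-vs-rest can be exactly right when the target matrix has rank two, as theirs does, but not in general when it has rank three (Theorems 14 and 15).

## 2. Preliminaries

### 2.1. Basics

A *source* is a distribution $P$ on $\mathbf R^n\times[k]$, with marginal $P_X$ on $\mathbf R^n$. The *accuracy* of scores $h=(h_1,\dots,h_k)$ is

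$$\mathrm{acc}_P(h)=\Pr_{(x,y)\sim P}[\,h_y(x)>h_z(x)\text{ for all }z\ne y\,].$$

Norms of vectors are Euclidean, and $\tilde O$ hides powers of $\log k$.

**Definition 1.** *A source is* linearly separable *if some linear functions $x\mapsto w_z\cdot x$ have accuracy 1.*

In the terminology of Long & Servedio (2013), a loss is *realizable consistent* for linear functions if, on each separable source, the accuracy of linear scores must tend to 1 as their expected loss tends to its infimum over linear scores.

### 2.2. One-vs-rest methods

Let $P^{(z)}$ be the distribution of $(x,1_{y=z})$.

**Definition 2.** *A* one-vs-rest method *consists of learners $A_1,\dots,A_k$ and a shared random seed $\omega$. On a source $P$, in any dimension, it outputs the affine functions $h_z=A_z(P^{(z)},\omega)$. We let $a_k$ be the supremum over methods of the infimum over linearly separable $P$ of $\mathbf E_\omega[\mathrm{acc}_P(h)]$.*

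The learners are arbitrary, apart from being measurable in $\omega$. On separable sources they can simulate algorithms that share a training sample, by drawing the points from $P_X$ with the seed and labeling them with $P^{(z)}$. Our negative results allow bias terms, and our positive results do not use them.

**Definition 3.** *A loss is* decoupled *if it has the form $\sum_z\psi_z(1_{y=z},h_z(x))$, where the $\psi_z$ are real-valued and bounded below.*

Minimizing a decoupled loss is a one-vs-rest method, with or without a squared Frobenius norm regularizer.

**Definition 4.** *The* stacked accuracy *$\mathrm{acc}^*_P(h)$ is the supremum of $\mathrm{acc}_P(Mh+b)$ over $M\in\mathbf R^{k\times k}$ and $b\in\mathbf R^k$.*

Taking $M=I$ and $b$ small shows that $\mathrm{acc}^*_P(h)$ also bounds the accuracy of $h$ when ties are broken in a fixed order.

## 3. A method with accuracy $2/k$

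Each class claims the lightest halfspace that contains it, and conflicts are settled by a random order.

**Theorem 5.** *For every $k\ge2$, we have $a_k\ge2/k$.*

**Proof:** Fix a small $\epsilon>0$. Halfspaces have finite VC dimension, so they are totally bounded in $L^1(P_X)$ (Dudley, 1978). Hence there is a finite set $\mathcal U\subset\mathbf R^n$ such that every set $\{w\cdot x>0\}$ differs from some $\{u\cdot x>0\}$, $u\in\mathcal U$, on mass at most $\epsilon$. Choose $\Gamma>1$ so that, with probability at least $1-\epsilon$, any two positive numbers among the $u\cdot x$ have ratio less than $\Gamma$. These choices depend only on $P_X$, so all the learners can make the same ones.

Call $u\in\mathcal U$ *eligible* for $z$ if $\Pr[y=z,\ u\cdot x\le0]\le\epsilon$. Learner $z$ picks an eligible $u_z$ that minimizes $m_z=\Pr[u_z\cdot x>0]$. It outputs the weight vector $\Gamma^{\pi(z)}u_z$, where $\pi$ is a shared uniformly random permutation of $[k]$.

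Let $w_1,\dots,w_k$ separate $P$, and let $z\ne j$. The approximations in $\mathcal U$ to $w_z-w_j$ and $w_j-w_z$ are eligible for $z$ and $j$ respectively. Therefore $m_z+m_j\le1+2\epsilon$. Averaging over pairs, the number $N(x)$ of classes with $u_z\cdot x>0$ satisfies $\mathbf E[N]\le k(1/2+\epsilon)$.

Let $G$ be the event that $u_y\cdot x>0$ and the ratio condition holds. Then $\Pr[G]\ge1-(k+1)\epsilon$, and an example in $G$ is classified correctly with probability $1/N(x)$ over $\pi$. By Cauchy–Schwarz, the expected accuracy is at least

$$\frac{\Pr[G]^2}{\mathbf E[N]}\ge\frac{(1-(k+1)\epsilon)^2}{k(1/2+\epsilon)} .$$

Let $\epsilon\to0$. □

## 4. No one-vs-rest method does asymptotically better

**Theorem 6.** *For every $k\ge3$ there is a finite family of finitely supported, linearly separable sources, in dimension $2^{\mathrm{poly}(k)}$, with the following property. For every one-vs-rest method and every value of its seed, the stacked accuracy of its output, averaged over the family, is at most*

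$$\frac{2+\tilde O(k^{-1/12})}{k}.$$

This bound is informative only for large $k$. A simplified form of the construction, analyzed in Appendix A, covers every $k\ge3$.

**Theorem 7.** *There is a constant $c>0$ such that, for every $k\ge3$, there are six finitely supported, linearly separable sources in $\mathbf R^{18}$ on which every one-vs-rest method has average accuracy at most $1-c$.*

**Corollary 8.** *For $k\ge3$, no decoupled loss is realizable consistent for linear functions. Moreover, for every decoupled loss there is a linearly separable source on which linear scores of accuracy at most $(2+\tilde O(k^{-1/12}))/k$ come arbitrarily close to minimizing the expected loss.*

**Proof:** Let each learner minimize its own term to within $\delta/k$, and apply the two theorems. Each family is finite, so one of its sources serves for arbitrarily small $\delta$. □

The proof of Theorem 6 has four steps.

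- (I) We build sources in which each class takes part in many different partitions and cannot tell which is the target.
- (II) We show that the learned weights typically contain at most one direction relevant to each class.
- (III) We show that one such direction can at most about double the probability of the class.
- (IV) We sum over the classes.

**(I): The sources.** Identify the labels with $\mathbf Z_k$. Let $D=k^8$ and $V=\mathbf Z_k^D$. A *line* is a set of $k$ points of $V$ that agree in all coordinates but one. Points will play the role of classes, and lines the role of partitions. Give $p\in V$ the label $z(p)=\sum_ip_i$, so that every line contains each label once.

Let $\tau_1,\dots,\tau_D$ be independent uniformly random permutations of $\mathbf Z_k$, and put $\phi(p)=\sum_i\tau_i(p_i)\in\mathbf Z_k$. Call $p$ *marked* if $\phi(p)=0$, and denote this event by $I_p$. Every line $\ell$ has exactly one marked point, which we call $m_\ell$.

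The feature vector has one block $x_\ell\in\mathbf R^\ell$ for each line, so its dimension is $n=Dk^D$. Given the marks, let $s_\ell\in\mathbf R^\ell$ have entry $1$ at $m_\ell$, and let all other entries of $s=(s_\ell)_\ell$ be independent and uniform on $(-1,1)$. Set

$$\gamma=\frac1{32k^5\sqrt n},\qquad \Lambda=2k^4n^2\ln(n/\gamma),\qquad x_\ell=R_\ell s_\ell ,$$

where the $\ln R_\ell$ are uniform on $[-\Lambda,0]$, independently of each other and of everything else. We write $x=Rs$, with $R$ diagonal.

For each line $\ell$, the source $P_\ell$ is the distribution of $(x,z(m_\ell))$. It is linearly separable, since $m_\ell$ is the position of the largest entry of $x_\ell$.

For $p\in\ell$, the learner for class $z(p)$ receives the distribution of $(x,1_{I_p})$. *This distribution does not depend on which line through $p$ is the target.* So, once the seed is fixed, a one-vs-rest method amounts to an assignment of an affine function $h_p$ to each $p\in V$. We will bound the average stacked accuracy of every such assignment, and pass to finite support at the end.

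We need the following estimates for the marks.

**Lemma 9.** *For distinct $p,q,q'\in V$,*

$$\Pr[I_p]=\frac1k,\qquad\Pr[I_p\cap I_q]\le\frac1{k(k-1)},\qquad\Pr[I_p\cap I_q\cap I_{q'}]\le\frac1{k(k-1)(k-2)} .$$

**Proof:** Suppose that the points in question have distinct $i$th coordinates for some $i$. After conditioning on every permutation except $\tau_i$, the event prescribes one, two or three values of $\tau_i$, and the claim follows.

In the remaining case there are three points. After renaming them, $q_i=q'_i\ne p_i$ and $q_j\ne q'_j$ for some $i\neq j$. The event $\phi(q)=\phi(q')$ does not involve $\tau_i$. It has probability at most $1/(k-1)$, since it prescribes $\tau_j(q_j)-\tau_j(q'_j)$ given the other permutations. Given every permutation except $\tau_i$, the event $I_p\cap I_q$ has probability at most $1/(k(k-1))$. Multiply the two bounds. □

**(II): Each class gets one direction.** Let $\Pi_p$ be the orthogonal projection onto the blocks of the $D$ lines through $p$. For a subspace $W\subseteq\mathbf R^n$ with orthogonal projection $\Pi_W$, put

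$$\lambda_p(W)=\operatorname{tr}(\Pi_p\Pi_W).$$

This is the sum of $\|\Pi_pe\|^2$ over an orthonormal basis of $W$. So it is monotone in $W$, and it grows by at most 1 when a vector is adjoined to $W$. Since $\sum_p\Pi_p=kI$, we also have $\sum_p\lambda_p(W)=k\dim W$.

The next proof combines the sampling argument of Katz & Trevisan (2000) for locally decodable codes with a random covering of the kind used by Alon (2008) for a hat-guessing game.

**Lemma 10.** *Let $(u_p)_{p\in V}$ be any vectors in $\mathbf R^n$. For $T\subseteq V$ let $W_T=\operatorname{span}\{u_q:q\in T\}$. Then all but a $5k^{-2}$ fraction of the lines $\ell$ satisfy*

$$\lambda_p(W_\ell)\le3/2\quad\text{for all }p\in\ell.\tag2$$

**Proof:** Call a pair $(p,\ell)$ with $p\in\ell$ *bad* if $\lambda_p(W_{\ell\setminus\{p\}})>1/2$. A line that is in no bad pair satisfies (2). Call $p$ *heavy* if it is in at least $k^5$ bad pairs.

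Choose $o\in V$ uniformly, and let $Z(q)=\{i:q_i=o_i\}$. Select each subset of $[D]$ independently with probability $k^{-4}$, and let $T$ consist of the points $q$ for which $Z(q)$ is selected. Then $\mathbf E|T|=k^{-4}|V|$.

If $i\in Z(p)$, then every other point $q$ on the line through $p$ in direction $i$ has $Z(q)=Z(p)\setminus\{i\}$. So all of these points lie in $T$ if that one set is selected. Each $i$ lies in $Z(p)$ independently with probability $1/k$, and different $i\in Z(p)$ give different sets $Z(p)\setminus\{i\}$. Hence, if $p$ is heavy, then with probability at least $1-(1-k^{-5})^{k^5}\ge1/2$ we have $\ell\setminus\{p\}\subseteq T$ for some bad pair $(p,\ell)$.

It follows that $\mathbf E\lambda_p(W_T)\ge1/4$ for heavy $p$. On the other hand,

$$\sum_p\mathbf E\lambda_p(W_T)\le k\,\mathbf E|T|=k^{-3}|V| .$$

So at most a $4k^{-3}$ fraction of the points are heavy, and at most a $4k^{-3}+k^5/D=5k^{-3}$ fraction of the pairs are bad. Each line is in $k$ pairs, which gives the lemma. □

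**(III): One direction is worth a factor of two.** The marks are far from independent, so the blocks of lines that avoid $p$ can together reveal much about $I_p$. We will show that a convex test cannot use this information. The reason is that the probability of a convex cone hardly depends on which entry of a block is marked.

By a *cone* in $\mathbf R^k$ we mean a nonempty intersection of finitely many, and at least one, open halfspaces bounded by hyperplanes through the origin. For a cone $K$, let $\mu$ be the fraction of the cube $[-1,1]^k$ that it covers, so that $0<\mu\le1/2$. Let $f(q)$ be the fraction that it covers of the face on which coordinate $q$ equals 1.

**Lemma 11.** *Let $0<\eta\le1$ and $N=800\eta^{-2}\ln(1/\mu)$. Then*

*(a) $\sum_qf(q)\le2k\mu$;*

*(b) $f(q)\le(1+\eta)\mu$ for all but at most $N$ indices $q$;*

*(c) $\frac1k\sum_q|f(q)-\mu|\le4\eta\mu+4N/k$.*

**Proof:** For $t\in[-1,1]$, let $\mu g_q(t)$ be the fraction covered by $K$ of the slice of the cube on which coordinate $q$ equals $t$. Thus $f(q)=\mu g_q(1)$. The cube is the union of $2k$ congruent pyramids over its faces, and $K$ is invariant under positive scaling. So the $2k$ numbers $\mu g_q(\pm1)$ have average $\mu$, which proves (a).

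The function $g_q$ is the density of coordinate $q$ of a uniform point of $K\cap[-1,1]^k$, relative to the uniform distribution on $[-1,1]$. That point has relative entropy $\ln(1/\mu)$ with respect to the uniform distribution on the cube. Relative entropy with respect to a product measure is superadditive, so Pinsker's inequality gives

$$\sum_q\big(\mathbf E_t|g_q(t)-1|\big)^2\le2\ln(1/\mu).$$

Hence all but at most $N$ indices have $\mathbf E_t|g_q(t)-1|\le\eta/20$. For such an index there are $a\in[-1,-1/2]$ and $b\in[1/2,1]$ at which $g_q$ is within $\eta/5$ of 1. By the Brunn–Minkowski inequality, $g_q$ is log-concave on $[-1,1]$. Therefore

$$g_q(1)\le g_q(b)\left(\frac{g_q(b)}{g_q(a)}\right)^{\frac{1-b}{b-a}}\le\frac{(1+\eta/5)^2}{1-\eta/5}\le1+\eta,$$

and the same holds for $g_q(-1)$. This proves (b).

Finally, the $2k$ numbers $\mu g_q(\pm1)-\mu$ sum to zero, and the positive ones sum to at most $2k\eta\mu+2N$. This proves (c). □

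Apply (c) with $\eta=k^{-1/3}$ when $\mu\ge1/k$, and apply (a) otherwise. We find that there is a $\delta=\tilde O(k^{-1/3})$ such that every cone satisfies

$$\frac1k\sum_q|f(q)-\mu|\le\delta.\tag3$$

**Definition 12.** *An event is* $p$-simple *if it is empty or has one of the forms $E$ and $E\cap H$, where*

$$E=\bigcap_{\ell\in S}\{s_\ell\in K_\ell\},\qquad H=\{c\cdot s_{\ell_0}>0\}.$$

*Here $S$ is a possibly empty set of lines avoiding $p$, the $K_\ell$ are cones, $\ell_0$ is a line through $p$, and $c\ne0$.*

**Lemma 13.** *There is a $\beta=\tilde O(k^{-1/12})$ such that every $p$-simple event $Y$ satisfies*

$$\Pr[Y\mid I_p]\le(2+\beta)\Pr[Y]+\beta/k .$$

**Proof:** We may assume that $k$ is large. Since $E\cap H\subseteq E$, both forms of the claim follow from

$$\Pr[E\mid I_p]\le(2+\beta)\Pr[E\cap H]+\beta/k.\tag4$$

Let $K_{\ell_0}$ be the halfspace defining $H$. Write $f_\ell$ and $\mu_\ell$ for the quantities attached to $K_\ell$, so that $\mu_{\ell_0}=1/2$. For $T\subseteq S\cup\{\ell_0\}$, put

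$$F_T=\prod_{\ell\in T}f_\ell(m_\ell),\qquad M_T=\prod_{\ell\in T}\mu_\ell .$$

Given the marks, $E$ has probability $F_S$, and $E\cap H$ has probability $F_{S\cup\{\ell_0\}}$.

List $T$ as $\ell_1,\ell_2,\dots$. Since $f_\ell\le1$ and $\mu_\ell\le1/2$, telescoping gives

$$|F_T-M_T|\le\sum_{j\ge1}2^{1-j}\,|f_{\ell_j}(m_{\ell_j})-\mu_{\ell_j}|.$$

Suppose that an event $A$ satisfies $\Pr[A\cap I_{q'}]\le\alpha/k$ for every point $q'$ on a line of $T$. Then (3) gives

$$\mathbf E\big[1_A|F_T-M_T|\big]\le2\alpha\delta.\tag5$$

*Conditioning on a second mark.* For $q\ne p$, let $w_q$ be the product of $f_\ell(q)$ over the lines of $S$ through $q$. We claim that

$$\Pr[E\cap I_q\mid I_p]\le\frac{2k}{k-1}\Pr[E\cap H\cap I_q]+O(\delta w_q/k).\tag6$$

If $q\in\ell_0$, the left side is zero. Otherwise let $T$ be the set of lines of $S$ that avoid $q$. Apply (5) and Lemma 9, first to $T$ with $A=I_p\cap I_q$, and then to $T\cup\{\ell_0\}$ with $A=I_q$. This gives

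$$\Pr[E\cap I_q\mid I_p]\le w_q\left(\frac{M_T}{k-1}+\frac{2k\delta}{(k-1)(k-2)}\right),$$

$$\Pr[E\cap H\cap I_q]\ge w_q\left(\frac{M_T}{2k}-\frac{2\delta}{k-1}\right),$$

and (6) follows.

*Case 1: some $\ell\in S$ has $\mu_\ell\le k^{-3/4}$.* The events $I_q$ with $q\in\ell$ partition the probability space. By Lemma 11(a), $\sum_{q\in\ell}w_q\le\sum_{q\in\ell}f_\ell(q)\le2k^{1/4}$. Summing (6) over $q\in\ell$ proves (4), because $\delta k^{1/4}=\tilde O(k^{-1/12})$.

*Case 2: every $\ell\in S$ has $\mu_\ell>k^{-3/4}$.* Put $\eta=k^{-1/12}$ and $r=\lceil2\log_2k\rceil$. Choose $S'\subseteq S$ of size $\min\{r,|S|\}$. Let $J$ be the set of points $q$ such that $f_\ell(q)>(1+\eta)\mu_\ell$ for some $\ell\in S'$ through $q$. Then $p\notin J$, and $|J|=\tilde O(k^{1/6})$ by Lemma 11(b).

Let $B$ be the event that some point of $J$ is marked. Sum (6) over $q\in J$. By Lemma 9, overlaps among the $I_q$ contribute $O(|J|^2/k^2)$. Since $w_q\le1$, we obtain

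$$\Pr[E\cap B\mid I_p]\le\frac{2k}{k-1}\Pr[E\cap H\cap B]+\frac{\tilde O(k^{-1/6})}{k}.\tag7$$

Outside $B$ we have $F_S\le F_{S'}\le(1+\eta)^rM_{S'}$, so

$$\Pr[E\setminus B\mid I_p]\le\big(1+\tilde O(k^{-1/12})\big)M_{S'}.\tag8$$

If $S'\ne S$, then $M_{S'}\le2^{-r}\le k^{-2}$, and (7) and (8) give (4).

Suppose instead that $S'=S$. For nonnegative $t_j$ we have $(1-1_B)\prod_jt_j\ge1-1_B-\sum_j|t_j-1|$. Hence

$$\Pr[(E\cap H)\setminus B]\ge\frac{M_S}2\left(1-\frac{|J|}k-\sum_{\ell\in S\cup\{\ell_0\}}\mathbf E\left|\frac{f_\ell(m_\ell)}{\mu_\ell}-1\right|\right).$$

The sum has at most $r+1$ terms. By Lemma 11(c) and $\mu_\ell>k^{-3/4}$, each is at most $4\eta+\tilde O(k^{1/6}/k^{1/4})=\tilde O(k^{-1/12})$. So the right side of (8) is at most $(2+\tilde O(k^{-1/12}))\Pr[(E\cap H)\setminus B]$. Adding (7) proves (4). □

**(IV): The accuracy of the second stage.** Fix an assignment $p\mapsto h_p$, and let $v_p$ be the weight vector of $h_p$. For each line $\ell$, fix arbitrary second-stage scores $(g_{\ell,p})_{p\in\ell}$. These are affine functions whose weight vectors lie in $\operatorname{span}\{v_q:q\in\ell\}$. Choose the target line $\ell$ uniformly at random.

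We first show that each comparison of two scores is essentially decided by one block or by the bias. The *sizes* of an affine function $a\cdot x+b$ are the numbers $R_{\ell'}\|a_{\ell'}\|$, one for each line $\ell'$, together with $|b|$. There are at most $n$ of them. Two given nonzero sizes are within a factor $n/\gamma$ of each other with probability at most $2\ln(n/\gamma)/\Lambda=k^{-4}n^{-2}$. So, except with probability $k^{-4}$, the function is *dominated*, meaning that its other sizes sum to at most $\gamma$ times the largest.

For each $R$, apply Lemma 10 to the vectors $u_p=Rv_p$. With probability at least $1-6k^{-2}$ over $(\ell,R)$, condition (2) holds and all the differences $g_{\ell,p}-g_{\ell,q}$ are dominated. Fix such a pair $(\ell,R)$. This does not change the joint distribution of $s$ and the marks.

For $p\in\ell$, let $Y_p$ be the event that $g_{\ell,p}$ is strictly the largest score. We claim that there is a $p$-simple event $Y'_p$ with

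$$\Pr[Y_p\,\triangle\,Y'_p]\le k^{-3}.\tag9$$

If $g_{\ell,p}-g_{\ell,q}$ vanishes identically for some $q\ne p$, then $Y_p$ is empty. Otherwise divide each of these $k-1$ differences by its largest size, and write it as $\hat a\cdot s+\hat b$ with $\hat a\in W_\ell$. There are two possibilities.

- The bias dominates. Then $|\hat b|=1$ and $|\hat a\cdot s|\le\gamma\sqrt n<1$, so the comparison has a constant outcome.
- A block dominates. Then $|\hat b|\le\gamma$ and $\|\hat a-c\|\le\gamma$ for a unit vector $c$ supported on that block.

Suppose that two of these unit vectors, $c$ and $c'$, are supported on lines through $p$. Both are within distance $\gamma$ of $W_\ell$. Write $c'=(\cos\theta)c+(\sin\theta)e$, where $e$ is a unit vector in the range of $\Pi_p$ that is orthogonal to $c$. Computing the trace in (2) with an orthonormal basis of that range gives

$$\|\Pi_{W_\ell}e\|^2\le\tfrac32-\|\Pi_{W_\ell}c\|^2\le\tfrac12+\gamma^2\le\tfrac34 .$$

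So $e$ is at distance at least $1/2$ from $W_\ell$, while $(\sin\theta)e$ is at distance at most $2\gamma$. Therefore $|\sin\theta|\le4\gamma$, and $c'$ is within $6\gamma$ of $c$ or $-c$.

We may thus replace all the vectors supported on lines through $p$ by $\pm c_0$, for a single one of them $c_0$. After this replacement, every comparison dominated by a block satisfies

$$|\hat a\cdot s+\hat b-c\cdot s|\le8\gamma\sqrt n=\frac1{4k^5}.$$

Define $Y'_p$ by replacing each such comparison with the condition $c\cdot s>0$. This event is $p$-simple.

To finish the proof of (9), it suffices to show that $\Pr[|c\cdot s|\le t]\le4kt$ for $t<1/2$ and for any unit vector $c$ supported on one block. Condition on the marked point of that block. If some unmarked entry of $c$ has absolute value at least $1/(4k)$, the bound follows by integrating over the corresponding entry of $s$. Otherwise the absolute values of the unmarked entries sum to less than $1/4$. The marked entry then exceeds $3/4$ in absolute value, and $|c\cdot s|>1/2$. This proves (9).

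The events $Y_p$ are disjoint, so $\sum_{p\in\ell}\Pr[Y'_p]\le1+k^{-2}$. By Lemma 13, the accuracy given $(\ell,R)$ is

$$\sum_{p\in\ell}\Pr[Y_p\cap I_p]\le\frac1{k^2}+\frac1k\sum_{p\in\ell}\Pr[Y'_p\mid I_p]\le\frac1{k^2}+\frac{(2+\beta)(1+k^{-2})+\beta}k .$$

The excluded pairs $(\ell,R)$ add at most $6k^{-2}$. The second-stage scores were arbitrary, so every assignment has average stacked accuracy at most $(2+\tilde O(k^{-1/12}))/k$.

It remains to make the support finite. Replace the joint distribution of $x$ and the marks by the empirical distribution of a large sample. The sets of examples that tuples of affine scores classify correctly form a class of finite VC dimension. By uniform convergence (Vapnik & Chervonenkis, 1971), some sample changes the accuracy of every such tuple, on every $P_\ell$, by at most $k^{-2}$. The new sources are still separable, and the input of each learner still depends only on its point $p$. Theorem 6 follows. □

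## 5. Sources on the sphere

In the experiments of Long & Servedio (2013), $x$ is uniform on the unit sphere and the target matrix has rank two. The convex hull of the target weight vectors is then a polygon. For these sources the errors of the logistic loss are avoidable without competition.

**Theorem 14.** *There is a deterministic one-vs-rest method that has accuracy 1 on every linearly separable source such that the support of $P_X$ is the unit sphere and the convex hull of the target vectors $w_1,\dots,w_k$ is a polygon or a simplex.*

**Proof:** Let $Q$ be the convex hull, let $r$ be its dimension, and let $L$ be the linear subspace parallel to it. The classes of positive probability correspond to the vertices of $Q$. The learner for such a class recovers the normal cone $N_z$ of $Q$ at $w_z$, as the cone generated by the support of its positive examples.

The largest subspace in $N_z$ is $L^\perp$. The extreme rays of $N_z\cap L$ are spanned by the outer unit normals of the $r$ facets of $Q$ at $w_z$, and these normals are linearly independent. The learner outputs the unique $v_z\in L$ that has inner product 1 with each of them. A class of probability zero outputs $0$.

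Let $Q'$ be the set of $v\in L$ with $v\cdot\nu\le1$ for every outer unit facet normal $\nu$ of $Q$. If $Q$ is a simplex, then $Q'$ is a translate of a dilate of $Q$. If $Q$ is a polygon, then $Q'$ is the polygon with the same edge normals circumscribed about the unit circle. In both cases $Q'$ has the same normal cones as $Q$, its vertices are the nonzero $v_z$, and $0$ lies in its relative interior. So $v_z\cdot x$ is strictly the largest score on the interior of $N_z$, which contains almost every example of class $z$. □

This does not extend to rank three.

**Theorem 15.** *There are a constant $c>0$ and four linearly separable sources, each with eight classes and uniform marginal on the sphere in $\mathbf R^3$, on which every one-vs-rest method has average accuracy at most $1-c$.*

**Proof:** Take $e_i$ as in Section 1. Place the convex quadrilateral with vertices $e_{i-1}$, $3e_{i-1}+e_i$, $3e_i+e_{i+1}$, $e_i$ in the plane $x_3=1$, and let $C_i$ be the closed convex cone that it generates. The sets $C_i$ and $C_{i+1}$ share a facet. Let $u_i$ be a normal to it that points into $C_{i+1}$. We may take $u_1=(-2,-1,1)$, so by symmetry every $u_i$ has positive third coordinate.

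In the $i$th source, class $i+1$ has weight vector $u_i$ and class $i$ has weight vector $-u_i$. The other six weight vectors are $u_i-\epsilon\nu$ and $-u_i-\epsilon\nu'$, where $\nu$ and $\nu'$ range over the remaining inward facet normals of $C_{i+1}$ and $C_i$ respectively. For small $\epsilon$, each $2u_i+\epsilon\nu'$ is nonnegative on the extreme rays of $C_{i+1}$. So class $i+1$ occupies exactly the interior of $C_{i+1}$, and likewise class $i$ occupies the interior of $C_i$. For a fixed seed, class $i$ therefore has the same score $h_i$ in sources $i-1$ and $i$.

Suppose that along some sequence of deterministic methods all four accuracies tend to 1. Normalize the coefficients of each $h_{i+1}-h_i$ and pass to a convergent subsequence. On the sphere, the limit is nonnegative in $C_{i+1}$ and nonpositive in $C_i$. It vanishes on their common arc, so it is a positive multiple of $u_i\cdot x$. Eventually, then, all four differences $h_{i+1}-h_i$ are positive at $(0,0,1)$. This is impossible, since they sum to zero. Averaging over the seed gives the result for randomized methods. □

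## 6. Conclusion

We have shown that competition among linear scores is necessary for realizable consistency with three or more classes. Without it, the best possible guarantee on separable data is asymptotically twice that of random guessing, and letting the scores compete afterwards in a linear second stage does not improve it.

These are worst-case results. The sources of Theorem 6 have exponentially large dimension and a very small margin, and the method of Theorem 5 is not designed to be efficient. It would be interesting to find the best guarantee in fixed dimension or with a fixed margin, and the exact value of $a_k$ for small $k$.

## A. Proof of Theorem 7

It suffices to treat $k=3$. Further classes can be left empty by giving them the average of the three target weight vectors.

Use the points, lines and labels of Section 4 with $V=\mathbf Z_3^2$, which has six lines. A *pattern* is a set of three points that meets every line once. For $q\in\ell$, let $C_{\ell,q}\subset\mathbf R^\ell$ be the set of vectors whose entry at $q$ is strictly the largest. Say that $x\in\mathbf R^{18}$ *has pattern* $T$ if $x_\ell\in C_{\ell,q}$ whenever $q\in T\cap\ell$.

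Let $X_N$ be the set of integer vectors that have a pattern and whose entries lie in $[-N,N]$. For each line $\ell$, consider the source that draws $x$ uniformly from $X_N$ and gives it the label of the point where its pattern meets $\ell$. These six sources are linearly separable. As before, a method with a fixed seed assigns one affine function $h_p$ to each point.

It suffices to find an $N$ for which no assignment is perfect on all six sources, since we may then take $c=1/(6|X_N|)$. Suppose that there is a perfect assignment for every $N$.

Fix distinct points $p,q$ on a line $\ell$. Normalize the coefficients of $h_p-h_q$, and let $a\cdot x+b$ be any limit point as $N\to\infty$. It is nonnegative on integer vectors whose pattern contains $p$, and nonpositive on those whose pattern contains $q$. In particular $a\ne0$, since otherwise $b=0$ as well.

Now multiply a single block $x_{\ell'}$ by a large integer. This shows that $a_{\ell'}$ is nonnegative on $C_{\ell',t}$ if $t$ lies in a pattern with $p$, and nonpositive on it if $t$ lies in a pattern with $q$. For $\ell'\ne\ell$ there are two cases.

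- The line $\ell'$ avoids $p$ and $q$. Then some $t\in\ell'$ shares no line with either of them, so it lies in a pattern with each. Thus $a_{\ell'}$ vanishes on an open set, and $a_{\ell'}=0$.
- The line $\ell'$ contains one of them, say $p$. Then each of its other two points lies in a pattern with $q$. So $a_{\ell'}$ is nonpositive on two of the three sets $C_{\ell',t}$. Their convex hull is all of $\mathbf R^{\ell'}$, so again $a_{\ell'}=0$.

Hence the angle between the weight vector of $h_p-h_q$ and the block of $\ell$ tends to zero. Go around the four corners of a rectangle in $V$. Its sides lie on four different lines, so for large $N$ the four successive differences have nonzero, nearly orthogonal weight vectors. These vectors are linearly independent, yet they sum to zero, a contradiction. □

## References

Alon, N. Problems and results in extremal combinatorics II. *Discrete Mathematics*, 308, 2008.

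Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. Multi-class $H$-consistency bounds. In *NeurIPS*, 2022.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2:265–292, 2001.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*, 2012.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

Edelsbrunner, H. An acyclicity theorem for cell complexes in $d$ dimensions. *Combinatorica*, 10(3):251–260, 1990.

Katz, J. and Trevisan, L. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

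Long, P. M. and Servedio, R. A. Consistency versus realizable $H$-consistency for multiclass classification. In *ICML*, 2013.

Platt, J. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In *Advances in Large Margin Classifiers*, 1999.

Rifkin, R. and Klautau, A. In defense of one-vs-all classification. *JMLR*, 5:101–141, 2004.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

Wolpert, D. H. Stacked generalization. *Neural Networks*, 5(2):241–259, 1992.

Zhang, M. and Agarwal, S. Bayes consistency vs. $H$-consistency: The interplay between surrogate loss functions and the scoring function class. In *NeurIPS*, 2020.

Zhang, T. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5:1225–1251, 2004.
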